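\documentclass[11pt,leqno]{article}

\usepackage{amsmath,amsthm,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem*{probC}{Problem $(\mathcal{C}_p)$}
\newtheorem*{probI}{Problem $(\mathcal{I}_n)$}
\numberwithin{equation}{section}
\newcommand{\Op}{\mathrm{Op}_h}
\newcommand{\WF}{\mathrm{WF}}
\newcommand{\tr}{^{\mathsf{T}}}

\title{\Large\bf Inverse stochastic optimal control on the torus\\
from a single short trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider finite-horizon control of a diffusion on a flat torus of dimension $d\ge2$, with nondegenerate additive noise,
control-affine drift and a quadratic control penalty. The dynamics are known. The penalty weight, the time-independent
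running cost and the terminal cost are unknown. We assume that the input vector fields are bracket generating, that the
problem is nowhere linearly solvable, and that the true terminal cost is rough, a property that is generic in the Sobolev
space where terminal costs are sought. We prove that the optimal feedback on an arbitrarily small open subset of space-time
then determines both costs on the whole torus, up to a common factor and additive constants.
Almost surely, the same is true of one sample path of the state and the control on an arbitrarily short initial interval,
in either of two cases: $d=2$ and the system is fully actuated at the initial point; or the running cost is known, smooth
and has nonzero gradient near that point. In the second case the penalty weight is determined as well.
Counterexamples show that neither roughness nor the exclusion of linearly solvable problems can be dropped.
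On compact classes of costs we also obtain stability and a consistent estimator based on one trajectory.
\end{abstract}

\section{Introduction}\label{sec:1}

In {\it inverse optimal control} one observes an optimal behavior and asks for the criterion behind it.
The subject goes back to Kalman \cite{kal}; see Yu and Ni \cite{yu-ni} for recent work on the linear quadratic case.
Ng and Russell \cite{ng-rus} pose the problem for Markov decision processes, and Cao, Cohen and Szpruch \cite{cao}
describe all rewards compatible with a given entropy-regularized policy.
Dvijotham and Todorov \cite{dvi-tod} treat the {\it linearly solvable} problems, in which the control cost is matched
to the noise so that the Bellman equation becomes linear (see Kappen \cite{kap}).
For general diffusions, Nakano \cite{nak1} considers the criterion
\begin{equation}\label{eq:1.1}
 \mathbb{E}\left[g(X(T))+\int_0^T\left(f+\theta|u(t)|^2\right)dt\right].
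\end{equation}
He proves that an optimal control determines $\theta$ uniquely and stably when the state costs $f$ and $g$ are known,
and asks about well-posedness when they are not. His subsequent papers \cite{nak2,nak3} develop a variational theory
for unknown costs, leaving their uniqueness open in general.

In these stochastic works the datum is a policy on the whole state space, the control as a random process, or its law.
With such data the costs are often easy to read off: in the model below, the feedback gives the gradient of the value
function, and the Hamilton--Jacobi--Bellman (HJB) equation then gives $\nabla f/\theta$ at the same points.
An actual demonstration, however, visits a null set of states, and it may be interrupted long before the terminal cost is paid.
We ask whether it determines the costs {\it at states that were never visited}.
We study this question for \eqref{eq:1.1} with $f=f(X(t))$ and
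\[
 dX(t)=\big(b(X(t))+B(X(t))u(t)\big)dt+\sigma\,dW(t)
\]
on a flat torus of dimension $d\ge2$. The controls are unconstrained, $\sigma$ is constant and invertible, and the columns
of $B$ are bracket generating. The unknowns are $\theta>0$, $f\in C^{s+1}$ and $g\in H^s$, where $s\ge2d+6$ is even.
Since these classes contain bump functions, the costs cannot be extrapolated from their values on a small set.

Our first goal is uniqueness. We need two more hypotheses. The problem must be nowhere linearly solvable, that is,
$BB\tr$ is not a constant multiple of $\sigma\sigma\tr$ on any open set. Also, the true terminal cost must be {\it rough}:
near no point and in no direction is it a full derivative smoother than $H^s$. Rough functions form a residual subset of $H^s$,
and have probability one under Gaussian laws of Mat\'ern type with matching regularity.
No genericity is asked of the running cost or of the competing costs. We prove the following.
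\begin{itemize}
\item The optimal feedback on any nonempty open subset of space-time determines $f/\theta$ and $g/\theta$ everywhere,
up to additive constants (Theorem \ref{thm:local}).
\item If $d=2$ and $B$ has full rank at the initial point, then almost surely one path of the optimal state and control,
on any initial time interval, determines the same functions (Theorem \ref{thm:path} (a)).
\item For every $d\ge2$, if $f$ is known, smooth and has nonzero gradient near the initial point, then almost surely such a path
determines $\theta$, all of $f$, and $g$ up to a constant (Theorem \ref{thm:path} (b)).
\end{itemize}
Uniqueness can fail for smooth terminal costs. In the linearly solvable case it can fail for an open set of terminal costs.
Thus the nonlinearity that makes the forward problem harder helps in the inverse problem.

Theorem \ref{thm:local} recovers a source and the initial value of a parabolic equation from a single passive measurement.
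For linear equations in one dimension, results of this kind are due to Suzuki and Murayama \cite{suz-mur} and
Feizmohammadi \cite{fei}, among others. The closest work known to us is Feizmohammadi and Krupchyk
\cite[Theorem 1.20]{fei-kru}. They recover a generic potential and a generic initial value of the heat equation on a closed manifold,
from an open set that meets every geodesic and contains a point together with its antipodal set.
See also \cite{pre1,pre2} for recent results on passive measurements, and Imanuvilov and Yamamoto \cite{ima-yam} for
the case of a known initial value. Our equation is nonlinear, so that the eigenfunction expansions of \cite{fei-kru} are
unavailable, and our observation set is arbitrary.

The proof continues the value function to complex times $Kh^2+ih\tau$, measured from the horizon, with $h\to0$.
At these times the components of $g$ with frequency of order $1/h$ travel along straight lines, with bounded damping.
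They pass through the observed set repeatedly and record line integrals of the optimal drift on the way.
Several ingredients are borrowed. Obtaining line integrals from geometric optics is classical (Rakesh and Symes \cite{rak-sym}),
as is the exponential amplitude for Schr\"odinger equations with first-order terms (Mizohata \cite{miz}).
The use of an unknown irregular source as illumination is the idea of passive imaging (Colin de Verdi\`ere \cite{cdv}).
We also use the Fourier analysis of the X-ray transform on tori (see Ilmavirta \cite{ilm}), and an argument of the
``true roughness'' type for Brownian paths (Friz and Shekhar \cite{fri-she}).

Our second goal is reconstruction. On compact classes of costs we show that the solution depends continuously on the
observed control, and that least squares is consistent when one trajectory is sampled more and more finely, even if the control
is measured with noise.

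Section \ref{sec:2} sets up the problem, Section \ref{sec:3} proves uniqueness and stability, and Section \ref{sec:4}
treats the estimator. Section \ref{sec:5} lists what remains open.

\section{Problem formulation}\label{sec:2}

Let $d\ge2$, let $\Lambda\subset\mathbb{R}^d$ be a lattice of rank $d$, and put $M=\mathbb{R}^d/\Lambda$ and
$\Lambda^*=\{k: k\cdot\ell\in2\pi\mathbb{Z}\text{ for all }\ell\in\Lambda\}$.
Functions on $M$ and subsets of $M$ are identified with their periodic lifts. The dot product is extended bilinearly to
$\mathbb{C}^d$. We write $\|\cdot\|$ and $\|\cdot\|_r$ for the norms of $L^2(M)$ and $H^r=H^r(M)$, and $C$ for
constants that may change. Fix $T>0$ and an even integer $s\ge2d+6$. Then
\[
 H^{s-1}\subset C^{d+4},\qquad H^{s-4}\subset C^2 .
\]

Let $W$ be a $d$-dimensional Brownian motion, and let $\mathcal{U}$ be the set of progressively measurable
$\mathbb{R}^m$-valued processes $u$ with $\mathbb{E}\int_0^T|u(t)|^2dt<\infty$.
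Given $x_0\in M$ and smooth maps $b:M\to\mathbb{R}^d$ and $B:M\to\mathbb{R}^{d\times m}$, the state solves
\begin{equation}\label{eq:state}
 dX(t)=\big(b(X(t))+B(X(t))u(t)\big)dt+\sqrt2\,dW(t),\qquad X(0)=x_0 .
\end{equation}
Any constant invertible $\sigma$ is reduced to this case by a linear change of coordinates, which changes $\Lambda$.
The parameter $p=(\theta,f,g)$ ranges over
\[
 \mathcal{P}=(0,\infty)\times C^{s+1}(M)\times H^s(M),
\]
with $f$ and $g$ real valued.

\begin{probC}
Find $u\in\mathcal{U}$ that minimizes
\[
 J_p[u]=\mathbb{E}\left[g(X(T))+\int_0^T\big(f(X(t))+\theta|u(t)|^2\big)dt\right].
\]
\end{probC}

Put $F=f/(2\theta)$, $G=g/(2\theta)$ and $R=BB\tr$. After reversing time and dividing the value function by $2\theta$,
the HJB equation reads
\begin{equation}\label{eq:hjb}
 \partial_tv=\Delta v+N(v)+F,\quad v(0)=G,\qquad
 N(v):=b\cdot\nabla v-\tfrac12\nabla v\cdot R\nabla v .
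\end{equation}
We need its solution for complex $t$ in the disc
\[
 D_\varepsilon=\{t\in\mathbb{C}:|t|^2<\varepsilon\,\mathrm{Re}\,t\},
\]
which is tangent to the imaginary axis at $0$.

\begin{lem}\label{lem:forward}
Let $F,G\in H^s$ be real valued.
\begin{enumerate}[\rm (i)]
\item Equation \eqref{eq:hjb} has a unique classical solution $v\in C([0,T];H^s)$. Its norm is bounded in terms of
$\|F\|_s+\|G\|_s$, and $v:(0,T]\to H^s$ is real analytic.
\item For small $\varepsilon$, $v$ extends to a bounded holomorphic map $D_\varepsilon\to H^s$, and on $D_\varepsilon$
\[
 \|v(t)-G\|_{C^2}\le C|t|,\qquad \|v(t)-G-t\,\partial_tv(0)\|_{C^2}\le C|t|^2 .
\]
For real $t\in(0,\varepsilon)$ we have $\|v(t)-e^{t\Delta}G\|_s\le C\sqrt t$.
\item If $v_1$ and $v_2$ correspond to $(F_1,G)$ and $(F_2,G)$, then $\|v_2(t)-v_1(t)\|_s\le C|t|$ on $D_\varepsilon$ for small $\varepsilon$.
\end{enumerate}
\end{lem}

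\begin{proof}
The map $N:H^s\to H^{s-1}$ is a continuous polynomial. For $0<\mathrm{Re}\,t\le1$, the operator $e^{t\Delta}$ is a contraction on $H^s$
and has norm at most $C(\mathrm{Re}\,t)^{-1/2}$ from $H^{s-1}$ to $H^s$.
For bounded holomorphic $v:D_\varepsilon\to H^s$ put
\[
 (\Psi v)(t)=e^{t\Delta}G+t\int_0^1e^{(1-r)t\Delta}\big(F+N(v(rt))\big)dr .
\]
The term containing $N$ has $H^s$ norm at most
$C|t|(\mathrm{Re}\,t)^{-1/2}\sup_{r}\|N(v(rt))\|_{s-1}$, and $|t|(\mathrm{Re}\,t)^{-1/2}<\sqrt\varepsilon$.
So $\Psi$ maps the ball of radius $\|G\|_s+1$ into itself with Lipschitz constant $1/2$, if $\varepsilon$ is small in terms of
$\|F\|_s+\|G\|_s$. The fixed point solves \eqref{eq:hjb} and satisfies the last bound in (ii).
By the equation, $\partial_tv$ and $\partial_t^2v$ are bounded on the convex set $D_\varepsilon$ in $H^{s-2}$ and $H^{s-4}$, respectively.
This gives the rest of (ii). For (iii), the number $A=\sup_{0<r\le1}\|(v_2-v_1)(rt)\|_s$ satisfies
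$A\le|t|\,\|F_2-F_1\|_s+A/2$.

For real times, the maximum principle gives uniqueness and a bound on $\|v\|_\infty$.
The gradient estimate for uniformly parabolic equations with quadratic growth \cite[Chapter V]{lsu} then bounds $\|\nabla v\|_\infty$
on bounded time intervals. We have $\|N(v)\|_{s-1}\le C(1+\|\nabla v\|_\infty)\|v\|_s$. Hence Duhamel's formula and the singular
Gronwall inequality \cite[Lemma 7.1.1]{hen} bound $\|v(t)\|_s$. The local construction can therefore be restarted at every
time with the same $\varepsilon$, which proves (i).
\end{proof}

Define the feedback
\[
 \kappa_p(t,x)=-B(x)\tr\nabla v(T-t,x).
\]
It\^o's formula gives $J_p[u]=2\theta v(T,x_0)+\theta\,\mathbb{E}\int_0^T|u(t)-\kappa_p(t,X(t))|^2dt$.
So $(\mathcal{C}_p)$ has a unique solution, namely $u(t)=\kappa_p(t,X(t))$.

Throughout, $p^*=(\theta^*,f^*,g^*)\in\mathcal{P}$ is the true parameter, and $(X^*,u^*)$ is its optimal pair.
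One realization of this pair is observed on $[0,\delta]$. The inverse problem is to find all $p\in\mathcal{P}$ that explain it, meaning that
\begin{equation}\label{eq:data}
 u^*(t)=\kappa_p(t,X^*(t)),\qquad 0\le t\le\delta .
\end{equation}
We write $p\sim p^*$ if $f/\theta-f^*/\theta^*$ and $g/\theta-g^*/\theta^*$ are constant on $M$.
Equivalent parameters have the same feedback, so without prior information $p\sim p^*$ is the best possible conclusion.

\section{Well-posedness}\label{sec:3}

There are two obstructions to determining the costs from local behavior.

\begin{ex}\label{ex:stationary}
Take $\theta=1/2$, any $G\in C^\infty(M)$, and $F=-\Delta G-N(G)$. Then $v(t)=G$ for all $t$.
We may change $G$ outside an open set $O$, and $F$ accordingly, without changing the feedback on $[0,T]\times O$.
So some terminal costs have to be excluded.
\end{ex}

The second obstruction survives perturbations of the terminal cost. It comes from the reflection ambiguity familiar in
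inverse Sturm--Liouville theory (cf.\ \cite{hoc-lie}).

\begin{ex}\label{ex:linear}
Let $\Lambda=(2\pi\mathbb{Z})^d$, $b=0$, $B=\sqrt2I$ and $\theta=1/2$. Then $Z=e^{-v}$ solves $\partial_tZ=\Delta Z-FZ$.
Choose a smooth, positive, even, $2\pi$-periodic function $q$ of one variable, such that $\tilde q=q(\cdot+\pi)$ equals $q$ on an interval
$(-r,r)$ but not everywhere.

The periodic operator $-\partial^2+q$ has an orthonormal basis of eigenfunctions, each even or odd.
Let $e$ be one of them, with eigenvalue $\lambda\ge\min q$.
Then $e(\cdot+\pi)$ is an eigenfunction of $-\partial^2+\tilde q$ with the same eigenvalue and parity.
The two functions solve the same equation on $(-r,r)$, so $e=\mu_ee(\cdot+\pi)$ there for a constant $\mu_e$.
With $E=(e')^2+\lambda e^2$ we have $\mu_e^2=E(0)/E(\pi)$ and $|E'|\le q\lambda^{-1/2}E$. Hence the $\mu_e$ are bounded.

Let $S$ act in the first coordinate $x^1$ by $Se=\mu_ee(\cdot+\pi)$. It is bounded on $L^2(M)$ and intertwines
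$-\Delta+q(x^1)$ with $-\Delta+\tilde q(x^1)$, so it is bounded on $H^s$. Moreover, $SZ=Z$ on $O=\{|x^1|<r\}$ for every $Z$.
If $e_0>0$ is the ground state, then $Se_0>0$. Thus $\tilde G=-\log(Se^{-G})\in H^s$ is defined for all $G$ in an
$H^s$-neighborhood of $-\log e_0$. For each such $G$, the inequivalent costs $(q,G)$ and $(\tilde q,\tilde G)$ give the solutions
$Z$ and $SZ$. They have the same feedback on $[0,T]\times O$.
\end{ex}

The second part of the following assumption excludes this example.

\begin{assum}\label{assum}
\begin{enumerate}[\rm (i)]
\item The columns of $B$ and their iterated Lie brackets span $\mathbb{R}^d$ at every point.
\item There is no nonempty open set on which $R=\lambda I$ with a constant $\lambda$.
\end{enumerate}
\end{assum}

For constant $B$ of rank $d$, the assumption says exactly that the problem is not linearly solvable.
It also allows underactuated systems, such as the unicycle with columns $(\cos x^3,\sin x^3,0)\tr$ and $(0,0,1)\tr$.
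By (i) and the Chow--Rashevskii theorem,
\begin{equation}\label{eq:chow}
 B\tr\nabla\varphi=0\text{ on a connected open set}\ \Longrightarrow\ \varphi\text{ is constant there}
\end{equation}
for $\varphi\in C^1$. Note also that $R\nabla\varphi=0$ implies $B\tr\nabla\varphi=0$.

To exclude Example \ref{ex:stationary} we use semiclassical operators. For $0<h<1$ and a function $a$ on $M\times\mathbb{R}^d$, put
\[
 \Op(a)z=\sum_{k\in\Lambda^*}a(x,hk)\hat z(k)e^{ik\cdot x},\qquad\text{where } z=\sum_{k\in\Lambda^*}\hat z(k)e^{ik\cdot x}.
\]
Let $\mathcal{S}=C^{d+4}_c(M\times(\mathbb{R}^d\setminus\{0\}))$. For $a\in\mathcal{S}$ the sum is finite, so $z$ may be any distribution.
Unless stated otherwise, $O(\cdot)$ refers to the norm of $L^2$, or of operators on $L^2$, as $h\to0$.

If $a$ and $a'$ have bounded derivatives of orders $0$ to $d+2$, then
\begin{equation}\label{eq:calc}
 \Op(a)=O(1),\qquad \Op(a)\Op(a')=\Op(aa')+O(h).
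\end{equation}
To see this, write $a=\sum_ja_j(\xi)e^{ij\cdot x}$, so that $\Op(a)=\sum_je^{ij\cdot x}a_j(hD)$ with $D=-i\nabla$.
The error in \eqref{eq:calc} is
\[
 \sum_{j,l}e^{i(j+l)\cdot x}\big(a_j(hD+hl)-a_j(hD)\big)a'_l(hD),
\]
and $\sup|a_j|$, $\sup|\nabla a_j|$ and $|j|\sup|a_j'|$ are all at most $C(1+|j|)^{-d-1}$.
Next let $a\in\mathcal{S}$ and let $\eta$ be a vector field. Writing
$\eta\cdot\nabla z=\mathrm{div}(\eta z)-z\,\mathrm{div}\,\eta$, we obtain
\begin{equation}\label{eq:first}
\begin{aligned}
 \|\Op(a)(\eta\cdot h\nabla z)\|&\le C\|\eta\|_{C^1}\|z\|,\\
 \Op(a)(\eta\cdot h\nabla z)&=i\Op(a\,\eta\cdot\xi)z+O\big(h\|\eta\|_{C^{d+2}}\|z\|\big).
\end{aligned}
\end{equation}
These estimates, and those below, are uniform over symbols that are bounded in $C^{d+4}$ and supported in a fixed compact set.

\begin{defn}\label{def:rough}
A function $g\in H^s$ is {\it rough} if $a=0$ is the only $a\in\mathcal{S}$ for which $\Op(a)\Delta^{s/2}g=O(h)$.
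\end{defn}

\begin{prop}\label{prop:generic}
The rough functions form a residual subset of $H^s$. Furthermore, let $\{e_j\}$ be a real orthonormal basis with
$-\Delta e_j=\lambda_je_j$, let $\zeta_j$ be independent standard normal variables, and let $g_0\in H^s$ and $0<\nu<1$. Then
\[
 g=g_0+\sum_j(1+\lambda_j)^{-(s+\nu)/2-d/4}\zeta_je_j
\]
is almost surely a rough element of $H^s$.
\end{prop}

\begin{proof}
Choose nonzero $a_n\in\mathcal{S}$, $n\in\mathbb{N}$, such that each nonempty open subset of $M\times\mathbb{R}^d$ contains the support of one of them.
If $\mathrm{supp}\,a_n\subset\{a\ne0\}$, then $\Op(a_n)=\Op(a_n/a)\Op(a)+O(h)$. So $g$ is rough if
\[
 Q_n(g):=\sup_{0<h<1}h^{-1}\|\Op(a_n)\Delta^{s/2}g\|=\infty\quad\text{for all }n.
\]
Each $Q_n$ is a lower semicontinuous seminorm on $H^s$ with values in $[0,\infty]$.

The random series converges in $H^s$ since $\nu>0$. Let $g'$ be an independent copy of $g$.
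If $Q_n(g)$ is finite with positive probability, then so is $Q_n(g-g')$.
The Gaussian zero-one law and Fernique's theorem \cite[Chapter 2]{bog} then give $\mathbb{E}\,Q_n(g-g')^2<\infty$.
But for small $h$,
\[
 \mathbb{E}\|\Op(a_n)\Delta^{s/2}(g-g')\|^2
 =\frac2{|M|}\sum_{k}\frac{|k|^{2s}\|a_n(\cdot,hk)\|^2}{(1+|k|^2)^{s+\nu+d/2}}\ge ch^{2\nu}
\]
with $c>0$, which is a contradiction since $\nu<1$. So $g$ is almost surely rough.
In particular, $\{Q_n<\infty\}$ is a proper subspace. The closed sets $\{Q_n\le L\}$, $n,L\in\mathbb{N}$, therefore have empty interior.
\end{proof}

The following is our main uniqueness theorem.

\begin{thm}\label{thm:local}
Let Assumption $\ref{assum}$ hold, and let $g^*$ be rough.
If $p\in\mathcal{P}$ and $\kappa_p=\kappa_{p^*}$ on a nonempty open subset of $(0,T)\times M$, then $p\sim p^*$.
\end{thm}

We first describe how high frequencies move in imaginary time. For a real vector field $\beta\in C^{d+4}$ and $e\in\mathbb{R}^d$, put
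\[
 I_\beta(x,e)=\frac12\int_0^1\beta(x+re)\cdot e\,dr .
\]
For $a\in\mathcal{S}$ and $0\le\tau\le1$, define the {\it $\beta$-transport} $a^\tau\in\mathcal{S}$ of $a$ by
\[
 a^\tau(x+2\tau\xi,\xi)=a(x,\xi)\exp I_\beta(x,2\tau\xi).
\]
It satisfies $\partial_\tau a^\tau+2\xi\cdot\nabla_xa^\tau=(\beta\cdot\xi)a^\tau$.

\begin{lem}\label{lem:prop}
\begin{enumerate}[\rm (i)]
\item Let $z=z_h\in C^1([0,1];L^2)$ satisfy $\|z(\tau)\|\le C$ uniformly in $h$ and $\tau$, and put
$\rho=\partial_\tau z-ih\Delta z-ih\beta\cdot\nabla z$. Then
\[
 e^{-ih\tau\Delta}\Op(a^\tau)z(\tau)=\Op(a)z(0)+\int_0^\tau e^{-ihr\Delta}\Op(a^r)\rho(r)\,dr+O(h).
\]
\item Let $v$ and $\varepsilon$ be as in Lemma $\ref{lem:forward}$. Put $K=2/\varepsilon$, $\beta=b-R\nabla G$ and
\[
 t_h(\tau)=Kh^2+ih\tau,\qquad y(\tau)=\Delta^{s/2}v(t_h(\tau)),\qquad Y=\Delta^{s/2}G .
\]
Then, uniformly in $\tau\in[0,1]$,
\begin{equation}\label{eq:prop}
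 e^{-ih\tau\Delta}\Op(a^\tau)y(\tau)=\Op\big(ae^{-K|\xi|^2}\big)Y+O(h).
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(i) We have the exact identity
\[
 \Delta\Op(a^\tau)-\Op(a^\tau)\Delta=\frac{2i}h\Op(\xi\cdot\nabla_xa^\tau)+\Op(\Delta_xa^\tau).
\]
Together with \eqref{eq:first}, it gives
\[
 (\partial_\tau-ih\Delta)\Op(a^\tau)z
 =\Op\big(\partial_\tau a^\tau+2\xi\cdot\nabla_xa^\tau-(\beta\cdot\xi)a^\tau\big)z+\Op(a^\tau)\rho+O(h).
\]
The first term on the right vanishes. Since $e^{ih\tau\Delta}$ is unitary, integration proves (i).

(ii) If $Kh<1$, then $|t_h(\tau)|^2<2h^2=\varepsilon\,\mathrm{Re}\,t_h(\tau)$. So $t_h(\tau)\in D_\varepsilon$, and $y$ is bounded in $L^2$.
For $\varphi,\psi\in H^s$, Leibniz's rule gives
\begin{equation}\label{eq:leibniz}
\begin{aligned}
 \Delta^{s/2}(b\cdot\nabla\varphi)&=b\cdot\nabla\Delta^{s/2}\varphi+O(\|\varphi\|_s),\\
 \Delta^{s/2}(\nabla\varphi\cdot R\nabla\psi)&=R\nabla\varphi\cdot\nabla\Delta^{s/2}\psi+R\nabla\psi\cdot\nabla\Delta^{s/2}\varphi
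 +O(\|\varphi\|_s\|\psi\|_s).
\end{aligned}
\end{equation}
Indeed, in each omitted product both derivatives have order at most $s$, and one of them has order at most $s/2+1$ and is thus bounded.
Since $\partial_\tau=ih\partial_t$, equation \eqref{eq:hjb} yields
\[
 \partial_\tau y-ih\Delta y-ih\beta\cdot\nabla y=-iR\nabla(v-G)\cdot h\nabla y+O(h).
\]
By Lemma \ref{lem:forward} (ii), $\|R\nabla(v-G)\|_{C^1}=O(h)$ at the times $t_h(\tau)$.
So by \eqref{eq:first} the integral in (i) is $O(h)$. The same lemma gives $y(0)=e^{Kh^2\Delta}Y+O(h)$, and \eqref{eq:prop} follows.
\end{proof}

\begin{proof}[Proof of Theorem $\ref{thm:local}$]
We use the index $1$ for objects associated with $p^*$ and the index $2$ for those associated with $p$, with a common $\varepsilon$.
Put $w=v_2-v_1$. By the hypothesis and \eqref{eq:chow}, there is an open ball $O$ such that $\nabla w(t)=0$ on $O$ for $t$ in an interval.
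By analyticity,
\begin{equation}\label{eq:vanish}
 \nabla w(t)=0\ \text{ on }O,\qquad t\in(0,T]\cup D_\varepsilon .
\end{equation}
Call $a\in\mathcal{S}$ {\it $\tau$-visible} if $x+2\tau\xi\in O$ for all $(x,\xi)\in\mathrm{supp}\,a$.
In that case $a^\tau=a^\tau\chi$ for some $\chi\in C_c^\infty(O)$. So by \eqref{eq:calc},
\begin{equation}\label{eq:visible}
 \Op(a^\tau)z=O(h\|z\|)\quad\text{whenever }z=0\text{ on }O.
\end{equation}

Step (i). We compare the high frequencies of the two terminal costs. Put
\[
 \gamma=G_1-G_2,\qquad\alpha=\beta_2-\beta_1=R\nabla\gamma .
\]
Let $a$ be $\tau$-visible. At time $\tau$, the $\beta_2$-transport of $a$ equals the $\beta_1$-transport of $ae^{I_\alpha(x,2\tau\xi)}$.
By \eqref{eq:vanish}, $y_1(\tau)=y_2(\tau)$ on $O$. Subtract the two versions of \eqref{eq:prop}, use \eqref{eq:visible}, and replace
$a$ by $ae^{K|\xi|^2}$. We obtain
\begin{equation}\label{eq:compare}
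 \Op(a)Y_2=\Op\big(ae^{I_\alpha(x,2\tau\xi)}\big)Y_1+O(h).
\end{equation}
Since $G_1$ is rough and $I_\alpha$ is real, this has the following consequence:
\begin{equation}\label{eq:principle}
\begin{gathered}
 \text{if $a$ is $1$-visible and }\Op(a)(Y_1-Y_2)=O(h),\\
 \text{then }I_\alpha(x,2\xi)=0\text{ wherever }a(x,\xi)\neq0.
\end{gathered}
\end{equation}

Step (ii). We show that the curl of $\alpha$ has its frequencies on finitely many lines.
Let $x\in O$ and $\ell\in\Lambda\setminus\{0\}$. A symbol supported close to $(x,\ell/2)$ is both $0$-visible and $1$-visible.
So \eqref{eq:compare} with $\tau=0$ and \eqref{eq:principle} give
\begin{equation}\label{eq:closed}
 I_\alpha(x,\ell)=0,\qquad x\in O .
\end{equation}

By uniform approximation, there is a real trigonometric polynomial $P$ that has positive mean and is negative on $M\setminus O$.
Let $L\subset\Lambda^*$ be the finite set of its nonzero frequencies, and put $\Sigma=\bigcup_{k\in L}\mathbb{R}k$.
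Call $\ell\in\Lambda\setminus\{0\}$ {\it good} if $k\cdot\ell\ne0$ for all $k\in L$.
For good $\ell$ and any $x$, the integral $\int_0^1P(x+r\ell)dr$ equals the mean of $P$. So the line $x+\mathbb{R}\ell$ meets $O$.
The function $I_\alpha(\cdot,\ell)$ is constant along this line. Hence \eqref{eq:closed} implies
\[
 0=2I_\alpha(x,\ell)=\sum_{k\cdot\ell=0}\big(\hat\alpha(k)\cdot\ell\big)e^{ik\cdot x},\qquad x\in M .
\]
Now fix a nonzero $k\in\Lambda^*\setminus\Sigma$. The set $\Lambda\cap k^\perp$ is a lattice of full rank in $k^\perp$, so it is not covered by
finitely many proper subspaces of $k^\perp$. Its good elements therefore span $k^\perp$, and we get $\hat\alpha(k)\in\mathbb{C}k$.
Consequently the Fourier coefficients of
\[
 A_{ij}\gamma:=\partial_i(R\nabla\gamma)_j-\partial_j(R\nabla\gamma)_i,\qquad 1\le i,j\le d,
\]
vanish outside $\Sigma$.

Step (iii). We show that $\gamma$ is constant. We use two standard facts on the wave front set of a distribution $\varphi$.
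First, a point $(x,\xi)$ with $\xi\ne0$ is outside $\WF(\varphi)$ if and only if $\Op(a)\varphi=O(h^n)$ for all $n$ and all smooth $a$
supported in some neighborhood of that point \cite[Section 8.4]{zwo}.
Second, let $A$ be a differential operator with smooth coefficients on an open set. Over that set,
$\WF(A\varphi)\subset\WF(\varphi)$, and the principal symbol of $A$ vanishes on $\WF(\varphi)\setminus\WF(A\varphi)$
\cite[Section 8.1 and Theorem 8.3.1]{hor}.

By Step (ii) and the first fact, $\WF(A_{ij}\gamma)\subset M\times\Sigma$. Consider two kinds of points $x$.
\begin{itemize}
\item Suppose that $R(x)$ is not a scalar matrix. The second-order symbols $\xi_j(R\xi)_i-\xi_i(R\xi)_j$ of the $A_{ij}$ all vanish at $(x,\xi)$
only if $\xi$ is an eigenvector of $R(x)$.
\item Suppose that $R=\lambda(\cdot)I$ near $x$ and $\nabla\lambda(x)\ne0$. Near $x$ we have
$A_{ij}=(\partial_i\lambda)\partial_j-(\partial_j\lambda)\partial_i$. The symbols of these first-order operators all vanish at $(x,\xi)$ only if
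$\xi$ is parallel to $\nabla\lambda(x)$.
\end{itemize}
In both cases the fiber of $\WF(\gamma)$ over $x$ lies in finitely many proper subspaces of $\mathbb{R}^d$, because $d\ge2$.
By Assumption \ref{assum} (ii), points of these two kinds are dense in $M$. So the complement of $\WF(\gamma)$ is dense.

Let $(x,\xi)\notin\WF(\gamma)$ satisfy $\xi\neq0$ and $x+2\xi\in O$. Since $Y_1-Y_2=\Delta^{s/2}\gamma$, every smooth symbol supported close to
$(x,\xi)$ satisfies the hypotheses of \eqref{eq:principle}. So $I_\alpha(x,2\xi)=0$.
By density and continuity, this holds for all $(x,\xi)$ with $x+2\xi\in O$.
In other words, for every $x'\in O$ and every unit vector $e$,
\[
 \int_0^l\alpha(x'-re)\cdot e\,dr=0,\qquad l>0 .
\]
Differentiating in $l$ gives $\alpha(x)\cdot(x'-x)=0$ for all $x\in\mathbb{R}^d$ and $x'\in O$.
Since $O$ is open, $\alpha=0$. By \eqref{eq:chow}, $\gamma$ is constant.

Step (iv). It remains to show that $\varphi=F_2-F_1$ is constant.
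Adding a constant to $G_2$ and $v_2$, we may assume that $G_1=G_2=G$. Write $\beta=\beta_1=\beta_2$ and $\eta=R\nabla\varphi$, and put
\[
 z(\tau)=h^{-1}\Delta^{s/2}w(t_h(\tau)).
\]
By Lemma \ref{lem:forward} (iii), $z$ is bounded in $L^2$ and $z(0)=O(h)$. By \eqref{eq:vanish}, $z(\tau)=0$ on $O$. We have
\[
 \partial_tw=\Delta w+b\cdot\nabla w-\nabla v_1\cdot R\nabla w-\tfrac12\nabla w\cdot R\nabla w+\varphi .
\]
Apply $\Delta^{s/2}$, and use \eqref{eq:leibniz} with $\|w(t_h(\tau))\|_s=O(h)$. For $\rho=\partial_\tau z-ih\Delta z-ih\beta\cdot\nabla z$ this gives
\[
 \rho=-iR\nabla(v_2-G)\cdot h\nabla z+i\Delta^{s/2}\varphi-iR\nabla w\cdot\nabla y_1+O(h).
\]
Let $a$ be $1$-visible, and apply $\Op(a^\tau)$ to each term. The first term gives $O(h)$ by \eqref{eq:first}.
So does the second, because $\Delta^{s/2}\varphi\in H^1$ and $a^\tau$ vanishes near $\xi=0$.
For the third, note that $w(0)=0$ and $\partial_tw(0)=\varphi$. Lemma \ref{lem:forward} (ii) then gives
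$-iR\nabla w(t_h(\tau))=h\tau\eta+O(h^2)$ in $C^1$. Hence, by \eqref{eq:first},
\[
 \Op(a^\tau)\rho(\tau)=i\tau\,\Op(a^\tau\,\eta\cdot\xi)y_1(\tau)+O(h).
\]
The symbol $a^\tau\,\eta\cdot\xi$ is the $\beta$-transport at time $\tau$ of $a(x,\xi)\,\eta(x+2\tau\xi)\cdot\xi$.
We can therefore evaluate the integral in Lemma \ref{lem:prop} (i) by \eqref{eq:prop}:
\[
 e^{-ih\Delta}\Op(a^1)z(1)=i\Op\big(aHe^{-K|\xi|^2}\big)Y_1+O(h),\qquad
 H(x,\xi)=\int_0^1\tau\,\eta(x+2\tau\xi)\cdot\xi\,d\tau .
\]
The left-hand side is $O(h)$ by \eqref{eq:visible}. Roughness gives $aH=0$, so $H(x,\xi)=0$ whenever $x+2\xi\in O$.
Take $x=x'-le$ and $2\xi=le$, with $x'\in O$ and $|e|=1$. Then
\[
 0=2lH(x,\xi)=\int_0^l(l-r)\,\eta(x'-re)\cdot e\,dr,\qquad l>0.
\]
Differentiating twice in $l$, we conclude as in Step (iii) that $\eta=0$. By \eqref{eq:chow}, $\varphi$ is constant.
\end{proof}

We now replace the open set by a single trajectory. The exceptional null set in the next theorem does not depend on the
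competing parameter. This matters because a competitor may be chosen after the path has been seen.

\begin{thm}\label{thm:path}
Let Assumption $\ref{assum}$ hold, and let $g^*$ be rough. There is an event $\Omega_0$ of probability one on which the following holds for
every $\delta\in(0,T]$ and every $p=(\theta,f,g)\in\mathcal{P}$ that satisfies \eqref{eq:data}.
\begin{enumerate}[\rm (a)]
\item If $d=2$ and $B(x_0)$ has rank $2$, then $p\sim p^*$.
\item If $f^*$ is $C^\infty$ near $x_0$, $\nabla f^*(x_0)\ne0$, and $f=f^*$ near $x_0$, then $\theta=\theta^*$, $f=f^*$ on $M$, and $g-g^*$ is constant.
\end{enumerate}
\end{thm}

\begin{proof}
Step (i). Lift $X^*$ to $\mathbb{R}^d$. Let $\Omega_0$ be the event on which:
\begin{itemize}
\item $X^*$ is H\"older continuous with exponent $2/5$;
\item for each rational $t\in(0,T)$, every point of $\mathbb{R}^d$ is a limit point of the sequence $\sqrt n\,(X^*(t+1/n)-X^*(t))$;
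\item if $d=2$, the set $\mathbb{R}^2\setminus X^*([0,1/n])$ has a bounded component for infinitely many $n$.
\end{itemize}
For Brownian motion, the event that the $n$-th rescaled increment lies in a given ball has a positive probability independent of $n$.
So does the event that a planar path encloses a region by time $1/n$.
By Blumenthal's zero-one law, each of these events occurs for infinitely many $n$ almost surely.
The drift of $X^*$ is bounded, so Girsanov's theorem gives $\mathbb{P}(\Omega_0)=1$. From now on fix a path in $\Omega_0$.

Suppose that $\psi(t,X^*(t))=0$ for $0<t<\delta$. We claim that, along this graph,
\begin{equation}\label{eq:flat}
 \nabla\psi=0\ \text{ if }\psi\in C^1,\qquad\partial_t\psi=0\ \text{ if }\psi\in C^2 .
\end{equation}
By continuity it suffices to consider rational $t$. Expand $\psi(t+1/n,X^*(t+1/n))=0$ along a subsequence on which
the rescaled increments converge to $e$, and multiply by $\sqrt n$. This gives $\nabla\psi\cdot e=0$ for every $e$.
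Then take $e=0$, expand to second order, and multiply by $n$. This gives $\partial_t\psi=0$.

As before, let $w=v_2-v_1$ and $\varphi=F_2-F_1$. Put $\bar w(t,x)=w(T-t,x)$.
Condition \eqref{eq:data} says that $B\tr\nabla\bar w=0$ on the graph. We are free to decrease $\delta$.

Step (ii). We prove (b). Let $O$ be a ball around $x_0$ on which $f=f^*$ is smooth and $\nabla f^*\ne0$.
Decrease $\delta$ so that $X^*([0,\delta])\subset O$. By interior regularity, $v_1$ and $v_2$ are smooth on $(0,T)\times O$.
By \eqref{eq:flat}, the class of smooth functions vanishing on the graph is closed under differentiation.
So if $Z_1\bar w$ and $Z_2\bar w$ belong to this class for two vector fields $Z_1,Z_2$, then $[Z_1,Z_2]\bar w$ does too.
By Assumption \ref{assum} (i), $\nabla\bar w$ vanishes on the graph, and hence so do all its derivatives.

On $(0,T)\times O$ we have
\[
 \partial_tw=\Delta w+\big(b-\tfrac12R\nabla(v_1+v_2)\big)\cdot\nabla w+\Big(\frac1{2\theta}-\frac1{2\theta^*}\Big)f^* .
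\]
Taking the gradient at a point $(T-t,X^*(t))$ gives $\theta=\theta^*$. Thus $w$ solves a homogeneous linear equation there.
We now use the strong unique continuation theorem of Alessandrini and Vessella \cite{ale-ves}.
It states that if a solution of a parabolic equation with Lipschitz principal coefficients and bounded lower-order coefficients
vanishes to infinite order in $x$ at an interior point $(t_1,x_1)$, then it vanishes at time $t_1$ on the whole connected spatial domain.
Apply it to $w-w(T-t,X^*(t))$ for each $t\in(0,\delta)$. We find that $\nabla\bar w=0$ on $(0,\delta)\times O$.
Theorem \ref{thm:local} gives $p\sim p^*$. Since $\theta=\theta^*$ and $f=f^*$ on $O$, (b) follows.

Step (iii). We turn to (a). Decrease $\delta$ so that $\Gamma=X^*([0,\delta])$ lies in a small disc on which $B$ has rank $2$,
and so that $\mathbb{R}^2\setminus\Gamma$ has a bounded component $U$. Then $U$ lies in the same disc and $\partial U\subset\Gamma$.

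Now $\nabla\bar w=0$ on the graph. Every $\partial_t^n\nabla\bar w$ is of class $C^2$ for $0<t<T$, by Lemma \ref{lem:forward} (i).
So by \eqref{eq:flat} all these functions vanish on the graph. Analyticity in time then gives
\[
 \nabla w(t,x)=0,\qquad t\in(0,T],\quad x\in\Gamma .
\]
Fix $t>0$. Since $\Delta v_j=\partial_tv_j-N(v_j)-F_j$ and $\partial_tv_j(t)\in H^s$, two applications of elliptic regularity give
$w(t)\in H^{s+2}\subset C^s$. Applying \eqref{eq:flat} repeatedly to functions of $x$ alone, we see that the spatial derivatives of
$w(t)$ of orders $1$ to $s$ vanish on $\Gamma$. In particular,
\[
 |w(t,X^*(r))-w(t,X^*(r'))|\le C|X^*(r)-X^*(r')|^3\le C|r-r'|^{6/5}
\]
for $r,r'\in[0,\delta]$. Hence $w(t,\cdot)$ equals a constant $c(t)$ on $\Gamma$.
The equation for $w$ gives $c'(t)=\varphi(x)$ for all $t>0$ and $x\in\Gamma$. So both sides equal a constant $c_0$.
By \eqref{eq:flat} again, $\varphi-c_0$ vanishes on $\Gamma$ with all its derivatives up to order $s+1$.

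Step (iv). We glue the two solutions along $\Gamma$. Put
\[
 \tilde w(t)=(w(t)-c(t))1_U,\qquad\tilde v=v_1+\tilde w,\qquad\tilde F=F_1+(\varphi-c_0)1_U .
\]
If a $C^n$ function vanishes on $\partial U$ with all its derivatives up to order $n$, then its product with $1_U$ is $C^n$,
and multiplication by $1_U$ commutes with these derivatives. Therefore $\tilde F\in C^{s+1}$, and for $t,t'>0$ we have
$\tilde w(t)\in C^s$ and
\[
 \|\tilde w(t)-\tilde w(t')\|_s\le C\|w(t)-w(t')\|_s .
\]
So $\tilde v$ extends to an element of $C([0,T];H^s)$. Let $\tilde G=\tilde v(0)$.
The function $\tilde v$ equals $v_2-c(t)$ on $U$, and it agrees with $v_1$ to second order in $x$ at every point outside $U$.
Hence it is the solution of \eqref{eq:hjb} for the parameter $\tilde p=(1/2,\tilde F,\tilde G)\in\mathcal{P}$.

The feedbacks of $\tilde p$ and $p^*$ coincide outside $\overline U$. By Theorem \ref{thm:local}, $\tilde F-F_1$ and $\tilde G-G_1$ are constant.
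They vanish outside $U$, so they are zero, and $\tilde v=v_1$. This means that $\nabla w=0$ on $(0,T)\times U$.
A second application of Theorem \ref{thm:local}, now to $p$ on this open set, gives $p\sim p^*$.
\end{proof}

For stability we restrict the parameter to a compact class.

\begin{assum}\label{assum:K}
The set $\mathcal{K}\subset\mathcal{P}$ contains $p^*$, it is compact in $(0,\infty)\times C(M)\times C(M)$, and
$\|f\|_s+\|g\|_s$ is bounded on it. Moreover, either the hypothesis of Theorem \ref{thm:path} (a) holds, or that of
Theorem \ref{thm:path} (b) holds for every $p\in\mathcal{K}$.
\end{assum}

For example, let $\theta$ range over a compact interval, $g$ over a closed ball of $H^s$, and $f$ over a closed ball of the
H\"older space $C^{s+1,1/2}$, with $f$ prescribed on a fixed neighborhood of $x_0$ in case (b). We measure the error by
\[
 \mathrm{err}(p)=\big\|\nabla(f/\theta-f^*/\theta^*)\big\|_\infty+\big\|\nabla(g/\theta-g^*/\theta^*)\big\|_\infty ,
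\]
which vanishes exactly when $p\sim p^*$.

\begin{thm}\label{thm:stab}
Let Assumptions $\ref{assum}$ and $\ref{assum:K}$ hold, and let $g^*$ be rough. On $\Omega_0$, for every $\delta\in(0,T]$ and every
sequence $p_n=(\theta_n,f_n,g_n)\in\mathcal{K}$,
\[
 \int_0^\delta|\kappa_{p_n}(t,X^*(t))-u^*(t)|^2dt\to0\quad\Longrightarrow\quad\mathrm{err}(p_n)\to0 .
\]
In case {\rm (b)} we then also have $\theta_n\to\theta^*$.
\end{thm}

\begin{proof}
By the maximum principle, two solutions of \eqref{eq:hjb} satisfy
$\|v_1-v_2\|_\infty\le\|G_1-G_2\|_\infty+T\|F_1-F_2\|_\infty$.
Interpolating with the bound in Lemma \ref{lem:forward} (i), we see that $p\mapsto\kappa_p$ is continuous from $\mathcal{K}$ to
$C([0,T]\times M)$. By interpolation, $\mathrm{err}$ is also continuous on $\mathcal{K}$.
Every limit point $p$ of $\{p_n\}$ therefore satisfies \eqref{eq:data}, and $\mathrm{err}(p)=0$ by Theorem \ref{thm:path}.
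Compactness gives $\mathrm{err}(p_n)\to0$. In case (b), $|1/\theta_n-1/\theta^*|\,|\nabla f^*(x_0)|\le\mathrm{err}(p_n)$.
\end{proof}

\section{Numerical method}\label{sec:4}

The method of \cite{nak1} estimates $\theta$ by averaging realized costs over many independent trajectories on $[0,T]$.
Theorem \ref{thm:stab} suggests fitting the feedback along one trajectory instead.
Fix $\delta\in(0,T]$ and put $t_i=i\delta/n$. Suppose that we observe
\[
 X^*(t_i)\quad\text{and}\quad\hat u_i=u^*(t_i)+\zeta_i,\qquad i=1,\dots,n,
\]
where the errors $\zeta_i$ are independent, identically distributed, centered, square integrable, and independent of $W$.

\begin{probI}
Find $\hat p_n\in\mathcal{K}$ that minimizes
\[
 \Phi_n(p)=\frac1n\sum_{i=1}^n\big|\hat u_i-\kappa_p(t_i,X^*(t_i))\big|^2 .
\]
\end{probI}

Each evaluation of $\Phi_n$ takes one solution of \eqref{eq:hjb}. Since $\Phi_n$ is continuous on the compact metric space $\mathcal{K}$,
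a measurable minimizer $\hat p_n=(\hat\theta_n,\hat f_n,\hat g_n)$ exists.

\begin{thm}\label{thm:consistent}
Under the hypotheses of Theorem $\ref{thm:stab}$, $\mathrm{err}(\hat p_n)\to0$ in probability.
In case {\rm (b)}, also $\hat\theta_n\to\theta^*$ in probability.
\end{thm}

\begin{proof}
Put $e_p(t)=\kappa_p(t,X^*(t))-u^*(t)$. From $\Phi_n(\hat p_n)\le\Phi_n(p^*)$ we get
\[
 \frac1n\sum_{i=1}^n|e_{\hat p_n}(t_i)|^2\le2S_n,\qquad
 S_n:=\sup_{p\in\mathcal{K}}\Big|\frac1n\sum_{i=1}^n\zeta_i\cdot e_p(t_i)\Big| .
\]
The family $\{\kappa_p\}_{p\in\mathcal{K}}$ is compact in $C([0,T]\times M)$. Given $r>0$, take an $r$-net of it with $L_r$ elements.
Conditioning on $W$ gives $\mathbb{E}S_n\le CL_rn^{-1/2}+r\,\mathbb{E}|\zeta_1|$. Hence $S_n\to0$ in probability.
For each path the functions $|e_p|^2$, $p\in\mathcal{K}$, are equicontinuous, so their Riemann sums converge uniformly in $p$.
It follows that $\int_0^\delta|e_{\hat p_n}(t)|^2dt\to0$ in probability.
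Every subsequence has a further subsequence on which this convergence is almost sure, and Theorem \ref{thm:stab} applies to it.
\end{proof}

\section{Conclusion}\label{sec:5}

For bracket-generating, nowhere linearly solvable systems \eqref{eq:state} on a torus, and for generic terminal costs in $H^s$,
the optimal feedback on any open set determines both costs globally, up to the trivial equivalence.
One short trajectory is enough in the plane when the system is fully actuated at the initial point.
It is enough in every dimension $d\ge2$ when the running cost is known, smooth and has nonzero gradient near that point.

Several questions remain. We do not know whether prior information on $f$ near $x_0$ is needed for $d\ge3$, where the path
no longer separates the state space. The proof requires the competing terminal costs to lie in the space $H^s$ in which $g^*$ is rough,
so it says nothing about generic $C^\infty$ terminal costs. It also uses the return of straight lines to the observed set, and does not
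cover $\mathbb{R}^d$, state-dependent noise or constrained controls.
Finally, Theorems \ref{thm:stab} and \ref{thm:consistent} give no rate, and we have not tested the estimator numerically.
Since the argument passes through analytic continuation, we expect convergence to be slow far from the observed path.

\end{document}
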